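# Collusion-Proof Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\alpha$-classification problem of Babichenko, Dean and Tennenholtz, $n$ agents review one another along a known network, and a mechanism must identify the top $\alpha$ fraction by average review. Incentive compatibility protects against a single agent. We study the cost of protecting against coalitions. Throughout, $\alpha$ is fixed, ties are broken by index, and at most one agent receives no review.

Call a mechanism *robustly $c$-group-strategyproof* if no coalition of at most $c$ agents can raise the expected selection probability of all its members, whatever it believes about the other reviews. For every fixed even $c$, the least worst-case number of misclassified agents, over all regular networks and all such mechanisms, is $\Theta(n^{1-2/(3c)})$. On networks of bounded out-degree, such a mechanism can make $o(n)$ errors if and only if $c=o(\log n)$ and some $o(n)$ agents meet all review cycles of length at most $c$.

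For classical group-strategyproofness, with coalitions of unrestricted size, we determine the optimal error of each network up to a constant factor and an additive constant. It is linear in $n$ even on a directed path. Our lower bounds allow randomization, and the mechanisms behind our upper bounds are deterministic.

## 1 Introduction

People who evaluate one another can usually also talk to one another. For example:

1. Authors who review for the same conference can agree to support each other's papers [14].
2. Sellers in an online market can coordinate their ratings of competitors.
3. Colleagues can compare notes before a round of peer evaluations.

An incentive-compatible (IC) mechanism ensures that an agent's own reviews do not affect whether it is selected. This says nothing about such agreements.

A common precaution is to forbid short cycles in the review assignment. However, agents need not review each other in order to help each other. Suppose that the best $k$ agents are selected, and that the agents ranked $k+3$ and $k+4$ review two disjoint pairs of agents in the top $k$. Neither can reach the top $k$ by writing harsh reviews, but together they both can. The cutoff connects agents whom the assignment has kept apart.

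We ask how accurately the top agents can be identified when no coalition may profit. We relate the answer to (i) the coalition size $c$, (ii) the maximal number $\Delta$ of reviews written by one agent, and (iii) the structure of the network.

### 1.1 Our contribution

We use the model of Babichenko, Dean and Tennenholtz [7] and consider two requirements.

- A mechanism is *$c$-group-strategyproof* ($c$-GSP) if no $c$ or fewer agents who know all the reviews can all gain strictly by changing theirs.
- It is *robustly* $c$-GSP if this remains true when the coalition is uncertain about the reviews of outsiders and compares expectations.

The second requirement is the stronger one. It covers agreements made before the other reviews have been seen.

With ties broken by index, the method of [7] gives an IC mechanism with at most $\Delta$ errors. Robustness against pairs already raises the error to order $n^{2/3}$ on every regular network. We find the optimal exponent for every even $c$, and show that a constant fraction of errors becomes unavoidable at $c=\Theta(\log n)$, however the regular network is designed. For fixed $c$, the critical out-degree drops from order $n$, as found in [7], to $n^{1/c}$ up to a logarithmic factor. Table 1 summarizes the results.

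| Requirement | Networks | Optimal number of errors |
|---|---|---|
| Robust $c$-GSP, fixed even $c$ | best regular network | $\Theta(n^{1-2/(3c)})$ |
| Robust $c$-GSP | each network with bounded $\Delta$ and no cycle of length $\le c$ | $o(n)$ iff $c=o(\log n)$ |
| Robust $c$-GSP, fixed $c\ge2$ | worst acyclic network | $o(n)$ if $\Delta=o(n^{1/c})$; $\Omega(n)$ for some $\Delta=O((n\log n)^{1/c})$ |
| GSP, all coalitions | each regular network, and the directed path | $\Theta(n)$ |

*Table 1: Our bounds for fixed $\alpha$.*

The last row follows from a bound for each network (Theorem 8). Its proof rests on a structural fact. In a GSP mechanism, even a randomized one, every joint deviation leaves the selection probability of some deviator *exactly* unchanged.

### 1.2 Related work

The closest work is [7], which treats single deviators, as do the peer selection mechanisms of [6, 11, 13]. Earlier work on coalitions is of three kinds.

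(a) *Impossibility for selection.* Alon, Fischer, Procaccia and Tennenholtz [3, Theorem 4.4] show that GSP mechanisms approximate the total in-degree of the best $k$ agents essentially no better than a random choice. Their argument lets two agents create a cycle between themselves. It does not apply when the network is given and has no short cycles.

(b) *Design of the assignment.* Boehmer, Bredereck and Nichterlein [9] study how to compute assignments without short review cycles. Our results describe what such assignments can guarantee once reviews are turned into decisions.

(c) *Coalitions under uncertainty.* The idea of requiring group-strategyproofness at the interim stage, and the name "robust", are taken from Kivinen and Tumennasan [12], who study other allocation problems.

We know of no earlier bounds on the accuracy of peer classification as a function of the coalition size.

Several of our tools come from elsewhere. The condition in Lemma 13 is the Szabó–Welzl criterion for unique sink orientations [16]. The parity and antipodal properties in its proof are known for minimal violations of that criterion [10]; we reprove them and use them to find a profitable coalition. Unique fixed points and polynomial degree also appear in the study of processes without causal order [1, 8]. Proposition 17 is a directed variant of the pseudorandom graphs of Alon [2], Alon and Kahale [4], and Kopparty (see [15]). Proposition 16 uses the deletion method [5].

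*Paper organization.* Section 2 gives the model and the theorems. Section 3 proves the impossibilities, and Section 4 constructs the mechanisms. Section 5 lists what remains open.

## 2 Model and main results

Let $N=[n]$. A *network* is a directed graph $G=(N,E)$ without loops, where $(x,y)\in E$ means that $x$ reviews $y$. The mechanism knows $G$. **We assume throughout that at most one agent has no reviewer.** A network is *regular* if all in-degrees and out-degrees equal the same $d\ge1$. Paths and cycles are directed.

A *profile* $w\in[-1,1]^E$ lists the reviews, and agent $x$ controls the reviews $w_x$ on its outgoing edges. The *score* of an agent is the average of the reviews it receives, or $0$ if there are none. We write $y\succ x$ if $y$ has a higher score than $x$, or the same score and a smaller index. Fix $\alpha\in(0,1)$ and put
$$k=\lceil\alpha n\rceil,\qquad h=\min\{k,n-k\}.$$
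The first $k$ agents in the order $\succ$ are *worthy*.

**Definition 1.** A *mechanism* is a function $p:[-1,1]^E\to[0,1]^N$, where $p_x(w)$ is the probability that $x$ is accepted. It is *deterministic* if all these probabilities are $0$ or $1$. Its *error* is
$$\operatorname{err}(p)=\sup_w\Big(\sum_{x\text{ worthy}}(1-p_x(w))+\sum_{x\text{ unworthy}}p_x(w)\Big).$$

The quality measure of [7] corresponds to $1-2\operatorname{err}(p)/n$, except that [7] counts all agents tied at the cutoff as worthy. Our impossibilities use only profiles with distinct scores, so they hold under both conventions. Section 5 translates the mechanisms.

**Definition 2.** A mechanism is *$c$-GSP* if there are no coalition $C$ with $1\le|C|\le c$ and profiles $w,w'$, differing only in reviews written by $C$, such that $p_x(w')>p_x(w)$ for all $x\in C$.

**Definition 3.** A mechanism is *robustly $c$-GSP* if there are no coalition $C$ with $1\le |C|\le c$, joint reports $w_C,w'_C$, and finitely supported distribution $\beta$ of the other agents' reviews such that
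$$\mathbb E_{\omega\sim\beta}\,p_x(w'_C,\omega)>\mathbb E_{\omega\sim\beta}\,p_x(w_C,\omega)\qquad\text{for all }x\in C.$$

For $c=1$, both notions coincide with IC. Let $\mathcal E_c(G)$ and $\mathcal R_c(G)$ be the infimum of the error over $c$-GSP and over robustly $c$-GSP mechanisms, respectively. Then $\mathcal E_c(G)\le\mathcal R_c(G)$.

We say that $z$ *influences* $x$ if, at some profile, a change of $w_z$ alone changes $p_x$. Otherwise $x$ *ignores* $z$. The *influence graph* has an edge $z\to x$ whenever $z$ influences $x$. A loop counts as a cycle of length one.

**Claim 4.** *A mechanism is robustly $c$-GSP if and only if its influence graph has no cycle of length at most $c$.*

*Proof.* If there is no such cycle, every coalition of size at most $c$ induces an acyclic subgraph. Some member therefore ignores the entire coalition.

Conversely, let $x_1\to\dots\to x_j\to x_1$ be a shortest cycle, with $j\le c$. There are no other edges among these agents. For each $i$, choose reports $a_i,b_i$ of $x_i$ and outside reviews $\omega_i$ that witness the edge $x_i\to x_{i+1}$, with indices modulo $j$.

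Let the coalition move from $(a_i)_i$ to $(b_i)_i$, under the belief that gives weight $\beta_l$ to $\omega_l$. The gain of $x_{i+1}$ is a linear form in $(\beta_l)_l$, and its $i$-th coefficient is nonzero. Choose a probability vector on which none of the $j$ forms vanishes. Interchanging $a_i$ and $b_i$ reverses the gain of $x_{i+1}$ and leaves the other gains unchanged. So all gains can be made positive. ∎

### 2.1 Main results

Accepting everyone and rejecting everyone are both robustly $n$-GSP, and the better of the two has error $h$. The following theorems show how much one can improve on this. Asymptotic constants may depend on the parameters declared fixed.

For $d\mid n$ with $g=n/d\ge2$, the *cyclic network* $C_{n,d}$ consists of groups $V_0,\dots,V_{g-1}$ of size $d$. Each agent of $V_i$ reviews all of $V_{i+1}$, with indices modulo $g$.

**Theorem 5.** *Fix $\alpha$.*

*(a) Uniformly over all regular networks $G$ and all $c\ge2$, we have $\mathcal R_c(G)=\Omega\big(n^{1-1/\lfloor 3c/2\rfloor}\big)$.*

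*(b) For fixed $c\ge2$ and $d$, we have $\mathcal R_c(C_{n,d})=O\big(n^{1-2/(3c)}\big)$.*

*The exponents coincide for every even $c$.*

*Proof.* By Hall's theorem, a regular network is covered by vertex-disjoint cycles. It therefore contains at least $n/3$ vertex-disjoint edges, and Proposition 11 gives (a). Proposition 17 gives (b). ∎

Let $\tau_c(G)$ be the least size of a set of agents that meets every cycle of $G$ of length at most $c$.

**Theorem 6.** *Fix $\alpha$ and $\Delta$. Let $G_n$ be networks on $n$ agents with out-degree at most $\Delta$, and let $c=c(n)\ge2$. Then*
$$\mathcal R_c(G_n)=o(n)\quad\Longleftrightarrow\quad c=o(\log n)\ \text{ and }\ \tau_c(G_n)=o(n).$$

*Proof.* Proposition 16 gives sufficiency. Proposition 12(a) shows that $\tau_c(G_n)=o(n)$ is necessary.

Choose one incoming edge for each reviewed agent. Each chosen edge meets at most $2\Delta$ others, so at least $(n-1)/(2\Delta+1)$ of them are vertex-disjoint. Proposition 11 then gives error $\Omega(n)$ along any subsequence with $c=\Omega(\log n)$. ∎

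**Theorem 7.** *Fix $\alpha$ and $c\ge2$.*

*(a) Networks with out-degree $o(n^{1/c})$ and no cycle of length at most $c$ have $\mathcal R_c=o(n)$.*

*(b) There are acyclic networks with out-degree $O((n\log n)^{1/c})$ and $\mathcal R_c=\Omega(n)$.*

*Proof.* Apply Propositions 16 and 12(b). ∎

For the classical notion, an *obstacle* is one of the following subgraphs on distinct agents:

- a *fork* $y\leftarrow x\to z$;
- a *chain* $x\to y\to z$;
- a 2-cycle $x\rightleftarrows y$.

Let $\mu(G)$ be the largest number of vertex-disjoint obstacles in $G$.

**Theorem 8.** *For every network $G$ and every $c$,*
$$\mathcal E_c(G)\ge\frac14\Big\lfloor\frac{\min\{c,\mu(G),h\}}8\Big\rfloor,\qquad \mathcal E_n(G)\le\min\{6\mu(G)+1,\,h\}.$$
*In particular, for fixed $\alpha$, we have $\mathcal E_n(G)=\Theta(n)$ on regular networks and on the directed path.*

*Proof.* The bounds follow from Propositions 14 and 18 and the two trivial mechanisms. A cycle of length $\ell\ge2$ contains at least $\ell/5$ disjoint obstacles, so regular networks have $\mu\ge n/5$. The path has $\mu=\lfloor n/3\rfloor$. ∎

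## 3 Impossibilities

Most of our arguments use profiles of the following form. We designate some reviewed agents as *switches*, and choose one reviewer of each switch as its *controller*. The other agents are *fixed*.

We give the fixed agents distinct scores in $(-\frac1{2n},\frac1{2n})$, in any order we wish. This is possible because at most one of them is forced to have score $0$.

All reviews of a switch $y$ are zero except its controller's. The controller puts $y$ *up* or *down* by setting its score to $\zeta_y$ or $-\zeta_y$, where the numbers $\zeta_y\in(\frac1{2n},\frac1n]$ are distinct. If there are at most $h$ switches, a switch is worthy exactly when it is up.

### 3.1 Robust group-strategyproofness

**Lemma 9.** *Let $p$ be any mechanism.*

*(a) If every agent in $R$ ignores one of its own reviewers, then $\operatorname{err}(p)\ge\frac12\min\{|R|,h\}$.*

*(b) Let $M,Y$ be disjoint sets of size $m\le h$. If every $x\in M$ ignores at least one reviewer of every $y\in Y$, then $\operatorname{err}(p)\ge m/2$.*

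*Proof.* (a) Make $\min\{|R|,h\}$ agents of $R$ switches, each controlled by a reviewer that it ignores. Set them up or down independently and uniformly. Each is misclassified with probability $1/2$.

(b) We share the sign of each score in $Y$ among its reviewers, as in additive secret sharing. Take a large integer $Q$ and distinct numbers $\zeta_y\in(\frac1{2Q},\frac1Q]$. Give the agents outside $Y$ distinct scores in $(-\frac1{2Q},\frac1{2Q})$, with $M$ consecutive and exactly $k-m$ of them above $M$.

For $y\in Y$ with reviewers numbered $1,\dots,d$, draw $U_1,\dots,U_d$ independently and uniformly from $[Q]$, and put $U_{d+1}=U_1$. The draws for different $y$ are independent. Given a common sign $\sigma\in\{\pm1\}$, let the $j$-th review of $y$ be
$$\zeta_y\big(U_j-U_{j+1}+\sigma\mathbf 1[j=1]\big).$$
This lies in $[-1,1]$, and the score of $y$ is $\sigma\zeta_y/d$. Shrinking the scores outside $Y$ by a factor of $n$ therefore makes all of $M$ worthy when $\sigma=-1$ and all of $M$ unworthy when $\sigma=1$.

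Replacing $\mathbf 1[j=1]$ by $\mathbf 1[j=j_0]$ has the same effect as adding $\sigma$ to $U_2,\dots,U_{j_0}$. This changes the distribution by at most $d/Q$ in total variation.

Given $x\in M$, choose for each $y$ a reviewer $j_0$ that $x$ ignores. After these replacements, $p_x$ does not depend on $\sigma$. Thus, in the original distribution, the values of $\mathbb E p_x$ for the two signs differ by at most $2|E|/Q$. Average over $\sigma$, sum over $M$, and let $Q\to\infty$. ∎

The next lemma is the main estimate. Roughly, if $\varepsilon t$ agents lie near the cutoff, then on average each of them must depend on $\Omega(\varepsilon^{-3})$ others. This remains true if we split them into groups and count a shared source only once per group.

**Lemma 10.** *Let $(z,z^+)$, $z\in X$, be $t\le h$ vertex-disjoint edges. Let $M\subset X$ have size $m$, with $2\sqrt t\le m\le t/400$, and put $V=X\setminus M$. Partition $M$ into $S_1,\dots,S_\ell$, and let $K_i$ be the set of agents of $V$ that influence some member of $S_i$ under a mechanism $p$. If*
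$$|K_i|\le0.6t\ \text{ for all } i,\qquad \sum_i|K_i|\le10^{-7}t^3/m^2,$$
*then $\operatorname{err}(p)\ge m/200$.*

*Proof.* Put $v=|V|$ and $\delta=30m/v<0.1$. For $z\in V$, make $z^+$ a switch controlled by $z$. Write $\sigma_z=1$ if it is up and $\sigma_z=-1$ if it is down.

Place $M$ consecutively among the fixed agents, with exactly $k-\lfloor v/2\rfloor$ fixed agents above it. This is possible because $m+v\le h$. All of $M$ is then worthy if $\sum_z\sigma_z\le-2m$, and all of $M$ is unworthy if $\sum_z\sigma_z\ge0$.

*A family of distributions.* For $\xi\in\{\pm1\}^\ell$, put
$$g_z(\xi)=\delta\sum_{i:\,z\in K_i}\xi_i.$$
For $\eta\in\mathbb R$, let $\mathcal D(\eta,\xi)$ be the distribution in which the signs $\sigma_z$ are independent, with means $\eta+g_z(\xi)$ truncated to $[-1,1]$. Let $T(\eta,\xi)$ be the sum of these means. Let $e_x(\eta,\xi)$ be the probability that $x$ is misclassified under $\mathcal D(\eta,\xi)$. It is continuous in $\eta$, and $\sum_{x\in M}e_x\le\operatorname{err}(p)$.

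Call $\xi$ *good* if $|g_z(\xi)|\le0.1$ for all but at most $v/20$ indices $z$. For uniform $\xi$,
$$\mathbb E\sum_zg_z^2=\delta^2\sum_i|K_i|\le10^{-4}v.$$
If $\xi$ is not good, then $\sum_z g_z^2>v/2000$. Hence $\xi$ is good with probability at least $0.8$.

For good $\xi$, the function $T(\cdot,\xi)$ is nondecreasing and $v$-Lipschitz. Its slope on $[-0.9,0.9]$ is at least $0.95v$. Also $T(\frac12,\xi)\ge0.33v$ and $T(-\frac12,\xi)\le-0.33v$. Therefore
$$W(\xi)=\{\eta:|T(\eta,\xi)|\le2\delta v\}$$
is a subinterval of $[-\frac12,\frac12]$ of length at most $5\delta$. It follows that
$$\sum_{x\in M}\mathbb E_\xi\Big[\mathbf 1[\xi\text{ good}]\int_{W(\xi)}e_x(\eta,\xi)\,d\eta\Big]\le5\delta\operatorname{err}(p).\tag{1}$$

*Two distributions that a group cannot distinguish.* Fix $x\in S_i$. Pair each $\xi$ having $\xi_i=1$ with the vector $\xi'$ obtained by reversing coordinate $i$. In at least half of the pairs, both vectors are good. Fix such a pair and compare $\mathcal D(\eta,\xi)$ with $\mathcal D(\eta+2\delta,\xi')$.

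The means on $K_i$ agree, so $\mathbb E p_x$ is the same under both. Outside $K_i$, the untruncated means increase by $2\delta$. At least $v/5$ of these indices have $|g_z(\xi)|\le0.1$. So for $|\eta|\le\frac12$,
$$0.4\delta v\le T(\eta+2\delta,\xi')-T(\eta,\xi)\le2\delta v.$$

The interval on which $-0.3\delta v\le T(\eta,\xi)\le-0.1\delta v$ has length at least $0.2\delta$. For $\eta$ in this interval, we have $\eta\in W(\xi)$, $\eta+2\delta\in W(\xi')$, and
$$T(\eta,\xi)\le-3m,\qquad T(\eta+2\delta,\xi')\ge3m.$$

Under either distribution, $\sum_z\sigma_z$ has variance at most $v\le m^2/4$. By Chebyshev's inequality, $x$ is worthy with probability at least $3/4$ under the first, and unworthy with probability at least $3/4$ under the second. Since $\mathbb Ep_x$ is the same,
$$e_x(\eta,\xi)+e_x(\eta+2\delta,\xi')\ge\tfrac12.$$

The two integrals belonging to this pair thus sum to at least $0.1\delta$. Each $x\in M$ therefore contributes at least $\delta/40$ to the left side of (1), which gives $\operatorname{err}(p)\ge m/200$. ∎

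An accurate mechanism must therefore have an expanding influence graph, and expansion creates short cycles.

**Proposition 11.** *There is an absolute constant $t_0$ with the following property. If $G$ contains $t$ vertex-disjoint edges, $t_0\le t\le h$, and $c\ge2$, then*
$$\mathcal R_c(G)\ge\frac1{200}\Big\lfloor10^{-4}\,t^{1-1/\kappa}\Big\rfloor,\qquad \kappa=\lfloor3c/2\rfloor.$$

*Proof.* Write the edges as $(z,z^+)$, $z\in X$. Put
$$m=\lfloor10^{-4}t^{1-1/\kappa}\rfloor,\qquad D=\tfrac12\,10^{-7}(t/m)^3.$$
Since $\kappa\ge3$, a large absolute $t_0$ ensures $m\ge2\sqrt t$. We also have $D\ge t^{3/\kappa}$ and $Dm\ge t$.

Suppose that a robustly $c$-GSP mechanism has error less than $m/200$. Let $\Gamma(S)$ be the set of agents that influence some member of $S$.

Start with $X'=X$. As long as fewer than $m$ agents have been removed, look for a set $S\subseteq X'$ with $1\le|S|\le m$ and
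$$|\Gamma(S)\cap X'|<\min\{D|S|,0.6t\},$$
and remove it from $X'$.

Suppose that at least $m$ agents get removed. Their number is less than $2m$. Shrink the last removed set so that the union $M$ of the removed sets has size exactly $m$. The set $X\setminus M$ was contained in $X'$ before every removal. So the sets $K_i$ of Lemma 10 satisfy $|K_i|\le0.6t$ and $\sum_i|K_i|\le2mD=10^{-7}t^3/m^2$. That lemma now contradicts our assumption on the error.

The process therefore stops with a nonempty $X'$ such that
$$|\Gamma(S)\cap X'|\ge\min\{D|S|,0.6t\}\qquad\text{for all }S\subseteq X'.$$
For $|S|>m$, this follows by passing to a subset of size $m$.

Put $r=\lfloor c/2\rfloor$. For $x\in X'$, let $B(x)$ be the set of starting points of walks of length $r$ to $x$ in the influence graph on $X'$. By induction, $|B(x)|\ge\min\{D^r,0.6t\}$.

*Case I: $c=2r$.* Here $D^r\ge t$, so more than half of all ordered pairs $(z,x)$ in $X'$ satisfy $z\in B(x)$. Either some $x$ lies in $B(x)$, or some two agents satisfy $z\in B(x)$ and $x\in B(z)$. In both cases there is a closed walk of length at most $c$, contrary to Claim 4.

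*Case II: $c=2r+1$.* Here $D^r\ge t^{1-1/\kappa}\ge m$. By double counting, there are $x\in X'$ and a set $V\subseteq X'$ of size $m$ with $x\in B(z)$ for all $z\in V$. Choose $M\subseteq B(x)$ of size $m$.

An influence edge from $V$ to $M$ would complete a closed walk of length $2r+1$. Hence every member of $M$ ignores all of $V$. Lemma 9(b), with $Y=\{z^+:z\in V\}$, gives error at least $m/2$, a contradiction. ∎

**Proposition 12.**

*(a) Every network satisfies $\mathcal R_c(G)\ge\frac12\min\{\tau_c(G),h\}$.*

*(b) For fixed $\alpha$ and $c\ge2$, there are acyclic networks with out-degree $O((n\log n)^{1/c})$ and $\mathcal R_c=\Omega(n)$.*

*Proof.* (a) By Claim 4, the agents that ignore one of their own reviewers meet every cycle of $G$ of length at most $c$. Apply Lemma 9(a).

(b) Put $\ell=\lfloor h/(c+1)\rfloor$ and $b=\lceil(6\ell\ln\ell)^{1/c}\rceil$. For large $n$, we have $b^{c-1}\le\ell$. Take disjoint layers $L_0,\dots,L_c$, each identified with $\mathbb Z_\ell$, and add the following edges.

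- For $0\le i\le c-2$, agent $u\in L_i$ reviews $u+jb^i\in L_{i+1}$ for $0\le j<b$.
- Each pair in $L_{c-1}\times L_c$ is an edge independently with probability $b/\ell$.
- The agents outside $L_1\cup\dots\cup L_c$ are joined in one directed path.

The network is acyclic. By Chernoff's bound, with high probability all out-degrees are at most $2b$, and only the first agent of the path has no reviewer.

Each $x\in L_0$ has $b^{c-1}$ paths of length $c-1$ to $L_{c-1}$, with distinct endpoints. Fix $R\subseteq L_1\cup\dots\cup L_{c-1}$ with $|R|\le\ell/8$. Let $B_R(x)$ be the set of endpoints of those paths that avoid $R$.

A uniformly random such path, from a uniformly random $x$, has a uniform vertex in each layer. It meets $R$ with probability at most $1/8$. So at least $3\ell/4$ agents $x\in L_0$ have $|B_R(x)|\ge b^{c-1}/2$. Call them *$R$-typical*.

Call a pair $(x,y)\in L_0\times L_c$ *$R$-free* if $x$ is $R$-typical and no agent of $B_R(x)$ reviews $y$. This has probability at most $e^{-b^c/(2\ell)}\le\ell^{-3}$. For pairs with distinct $y$, these events are independent.

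With $m=\lfloor\ell/4\rfloor$, the probability that some $R$ has $m$ disjoint $R$-free pairs is at most
$$2^{c\ell}\,\ell^{2m}\,\ell^{-3m}=o(1).$$
Fix a network that satisfies the degree conditions and for which this does not happen.

Given a robustly $c$-GSP mechanism, let $R$ consist of the agents in $L_1\cup\dots\cup L_{c-1}$ that ignore one of their reviewers. If $|R|>\ell/8$, Lemma 9(a) gives error at least $\ell/16$.

Otherwise, delete the agents of a maximal family of disjoint $R$-free pairs. This leaves a set $M$ of $\lfloor\ell/2\rfloor$ typical agents and a set $Y\subseteq L_c$ of the same size, with no $R$-free pair between them.

For $x\in M$ and $y\in Y$, some path of length $c-1$ leads from $x$ to a reviewer $z$ of $y$ and avoids $R$. It is also a path of the influence graph, so $x$ ignores $z$ by Claim 4. Lemma 9(b) gives error $\Omega(\ell)$. ∎

### 3.2 Classical group-strategyproofness

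Claim 4 does not apply to the classical notion, because the direction of influence may vary with the profile. The following lemma takes its place.

**Lemma 13.** *Let $p$ be $c$-GSP. Let $C=\{x:w_x\ne w'_x\}$ for two profiles $w,w'$, and suppose that $1\le|C|\le c$. Then $p_x(w)=p_x(w')$ for some $x\in C$.*

*Proof.* Take a counterexample with $m=|C|$ minimal. Identify $\sigma\in\{\pm1\}^C$ with the profile in which $x\in C$ reports $w_x$ if $\sigma_x=1$ and $w'_x$ otherwise.

Choose $\theta_x$ strictly between $p_x(w)$ and $p_x(w')$. Put $F_x(\sigma)=1$ if $p_x(\sigma)>\theta_x$, and $F_x(\sigma)=-1$ otherwise. Put $S_x(\sigma)=\sigma_xF_x(\sigma)$.

If $\sigma'\neq\pm\sigma$, minimality gives an $x$ with $\sigma_x\ne\sigma'_x$ and $F_x(\sigma)=F_x(\sigma')$. For this $x$, we have $S_x(\sigma)\ne S_x(\sigma')$. Thus, for every nonempty $T\subsetneq C$ and every fixing of $\sigma_{C\setminus T}$, the map $\sigma_T\mapsto S_T$ is injective, and hence bijective. For uniform $\sigma$, this gives
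$$\mathbb E\Big[\prod_{x\in T}S_x\ \Big|\ \sigma_{C\setminus T}\Big]=0.\tag{2}$$

Let $\gamma=\mathbb E\prod_{x\in C}S_x$. By (2) and Fourier inversion,
$$\Pr[S=s]=2^{-m}\Big(1+\gamma\prod_{x\in C} s_x\Big).$$
The profiles $w$ and $w'$ have the same value of $S$, which forces $|\gamma|=1$. Hence $\prod_{x\in C}S_x$ is identically $\gamma$, and every attained value of $S$ has exactly two preimages. These must be antipodal, so $F(-\sigma)=-F(\sigma)$ for all $\sigma$.

For every nonempty $U\subseteq C$, we now have
$$\mathbb E\prod_{x\in U}F_x=\gamma\,\mathbb E\Big[\prod_{x\in U}\sigma_x\prod_{x\in C\setminus U}S_x\Big]=0.$$
The last equality is immediate for $U=C$ and follows from (2) otherwise.

So $F$ is uniformly distributed on $\{\pm1\}^C$. In particular, $F(\sigma)=(-1,\dots,-1)$ for some $\sigma$. By moving from $\sigma$ to $-\sigma$, every member of $C$ gains strictly, a contradiction. ∎

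**Proposition 14.** *Every $c$-GSP mechanism has error at least $s/4$, where $s=\lfloor\min\{c,\mu(G),h\}/8\rfloor$.*

*Proof.* Assume $s\ge1$. Since $\mu(G)\ge8s$, one of the following cases applies.

*Case I: there are $4s$ disjoint 2-cycles.* Make their $8s$ agents switches, each controlled by its partner. Set them independently and uniformly.

Consider one pair $x,y$, and fix all other switches. By IC, $p_x$ depends only on whether $x$ is up, and $p_y$ only on whether $y$ is up. Apply Lemma 13 to the change from both down to both up. One of these two functions is constant, and that agent is misclassified with probability $1/2$. Summing over the pairs gives error at least $2s$.

*Case II: there are $4s$ disjoint forks and chains.* In the notation of Section 2.1, call $x$ the *root* of its fork or chain, and call $y$ the *middle agent* of a chain. Make the $8s$ non-roots switches, controlled along the edges of the obstacles.

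Place the $4s$ roots consecutively, with exactly $k-6s$ fixed agents above them. If at most $2s$ switches are down, all roots are unworthy. If at most $2s$ switches are up, all roots are worthy.

Let $A$ be the set of controllers, so $4s\le|A|\le8s\le c$. For $u\in\{0,1\}^A$, controller $a$ puts its one or two switches down if $u_a=1$, and up otherwise. Write $|u|$ for the number of ones in $u$.

Call an agent *approved* if its probability exceeds $1/2$. Suppose that the error is at most $s/4$. Then approval disagrees with worthiness for at most $s/2$ agents at each profile.

Define $f:\{0,1\}^A\to\{0,1\}^A$ by setting $f_a(u)=1$ exactly when $a$ is an approved root or an unapproved middle agent. By Lemma 13, any two distinct inputs differ in a coordinate on which $f$ agrees. So for each $r\in\{0,1\}^A$, the map $u\mapsto u\oplus(f(u)\wedge r)$ is injective, and hence bijective. Consequently,
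$$u=f(u)\wedge r\quad\text{has exactly one solution }u.\tag{3}$$

Let $\mathcal U=\{u:|u|\le s,\ u\le f(u)\}$. We claim that $|f(u)|\le s$ for all $u\in\mathcal U$. At most $2s$ switches are down, so every approved root is a mistake. Say there are $i$ of them. Since $u\le f(u)$, at most $i$ middle agents are down. Every other unapproved middle agent is also a mistake; say there are $j$ of these. Then $|f(u)|\le2i+j\le s$.

Consider the function
$$P(r)=\sum_{u\in\mathcal U}\ \prod_{a:\,f_a(u)=1}\mathbf 1[r_a=u_a].$$
It counts the solutions of (3) that lie in $\mathcal U$. By the claim, it is a multilinear polynomial of degree at most $s$.

If $|r|\le s$, the solution of (3) lies in $\mathcal U$, so $P(r)=1$. A multilinear polynomial of degree at most $s$ is determined by its values on the points with at most $s$ ones. Hence $P\equiv1$. Taking $r=\mathbf 1$, we find a fixed point of $f$ with at most $s$ ones.

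Now interchange up with down and approved with unapproved. The same argument, applied to $u\mapsto\mathbf 1-f(\mathbf 1-u)$, gives a fixed point of $f$ with at most $s$ zeros. Since $|A|\ge4s$, the two fixed points are different. This contradicts (3) for $r=\mathbf 1$. ∎

## 4 Non-trivial mechanisms

Our first two mechanisms estimate the rank of each agent from a sample chosen for that agent. Given fixed weights $a_{xy}\ge0$, the *sampling mechanism* accepts $x$ if and only if
$$\sum_{y\succ x}a_{xy}<k.$$
Agent $x$ can be influenced only by its own reviewers and by the reviewers of agents $y$ with $a_{xy}>0$. We need samples that create no short cycles of influence and that are, at every profile, representative for most agents.

**Lemma 15.** *Let $m\ge1$ be an integer. Suppose that*
$$\Big|\sum_{x\in A,\,y\in B}(a_{xy}-1)\Big|<m^2\tag{4}$$
*for all $A,B\subseteq N$ with $|A|=m$. Then the sampling mechanism has error at most $4m$.*

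*Proof.* Suppose that a set $A$ of $m$ accepted agents lies outside the set $B$ of the first $k+m$ agents. Each $x\in A$ has $\sum_{y\in B}a_{xy}<k$, contradicting (4).

Suppose next that a set $A$ of $m$ rejected agents lies inside the set $B$ of the first $k-m$ agents. Each $x\in A$ has $\sum_{y\in B}a_{xy}\ge k$, again contradicting (4).

At most $2m$ agents lie between these two ranks. ∎

**Proposition 16.** *For every network with out-degree at most $\Delta$ and every $c\ge2$, there is a deterministic robustly $c$-GSP mechanism with error at most*
$$\tau_c(G)+30\,n\Big(\frac{\Delta}{n^{1/c}}\Big)^{1/3}.$$

*Proof.* The bound is trivial unless $n^{1/c}\ge2\Delta$. In that case $n\ge4$, and
$$t=\lfloor n^{1/c}/\Delta\rfloor-1\ge\max\{1,\ n^{1/c}/(3\Delta)\}.$$

For each $y$, create $t$ *links* from $y$ to independent, uniformly random agents. Form a graph $H$ from $G$ by adding, for each link from $y$ to $x$, an edge from every reviewer of $y$ to $x$. Its out-degrees are at most $\Lambda=\Delta(t+1)$, where $2\le\Lambda\le n^{1/c}$.

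Say that $x$ is *close* to $y$ if $H$ has a path of length at most $c-1$, possibly zero, from $x$ to a reviewer of $y$. The number of agents to which a given $x$ is close is at most
$$\Delta(1+\Lambda+\dots+\Lambda^{c-1})\le2\Delta\Lambda^{c-1}\le\frac{2n}{t+1}.$$

A link from $y$ to $x$ is *bad* if $x$ is close to $y$. A path starting at $x$ uses no edge entering $x$. So badness can be tested in the graph built without this link, which is independent of the choice of $x$. The probability that a given link from $y$ is bad is therefore at most $\frac1n\mathbb E|\{x:x\text{ close to }y\}|$.

Summing over all links, the expected number of bad links is at most $2n$. With probability at least $1/2$, there are at most $4n$ of them.

Put $m=\lceil4nt^{-1/3}\rceil$. For sets $A,B$ with $|A|=m$, the number of links from $B$ to $A$ is binomial, with mean $t|B|m/n$ and variance at most $tm$. By Bernstein's inequality, it differs from its mean by more than $2\sqrt{tmn}+2n$ with probability at most $2e^{-2n}$.

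Since $4^n\cdot2e^{-2n}<1/2$, some choice of links satisfies all these estimates and has at most $4n$ bad links. Fix this choice and delete the bad links. Let $a_{xy}$ be $n/t$ times the number of remaining links from $y$ to $x$. The left side of (4) is then at most
$$\frac nt\big(2\sqrt{tmn}+6n\big)\le\frac{m^2}4+\frac{3m^2}8<m^2.$$

Choose $\tau_c(G)$ agents that meet all cycles of $G$ of length at most $c$, and reject them unconditionally. Apply the sampling mechanism to everyone else. The error is at most $\tau_c(G)+4m\le\tau_c(G)+20nt^{-1/3}$, which gives the stated bound.

A cycle of influence of length at most $c$ cannot use an edge created by a remaining link, because that link would be bad. It would therefore be a cycle of $G$ and contain an unconditionally rejected agent, whom nobody influences. Claim 4 completes the proof. ∎

To match Proposition 11, we replace the random samples by algebraic ones.

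**Proposition 17.** *Fix $c\ge2$. On $C_{n,d}$ there is a deterministic robustly $c$-GSP mechanism with error $O\big(n(d/n)^{2/(3c)}\big)$. The constant depends only on $c$.*

*Proof.* Put $g=n/d$ and $q_0=\max\{4c,\lceil g^{1/c}\rceil\}$, and choose a prime $q\in[q_0,2q_0]$. Then $g\le q^c=O(g)$. Put $L=\lfloor(q-1)/(2c)\rfloor=\Omega(q)$. In $\mathbb F_q^c$, define
$$v(u)=(u,u^2,\dots,u^c),\qquad S=\{j\,v(u):u\in\mathbb F_q^*,\ 1\le j\le2L\}.$$

No nonempty sum of at most $c$ elements of $S$ is zero, even with repetitions. To see this, group the terms by $u$. Each resulting coefficient is an integer between $1$ and $2cL<q$. Any $c$ of the vectors $v(u)$ with distinct $u\ne0$ are linearly independent, by the Vandermonde determinant.

*The sampling distribution.* Let $\pi$ be the distribution of $(j_1+j_2)v(u)$, where $j_1,j_2\in[L]$ and $u\in\mathbb F_q^*$ are independent and uniform. It is supported on $S$.

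Put $\psi(a)=\frac1L\sum_{j=1}^L\omega^{aj}$, where $\omega$ is a primitive complex $q$-th root of unity. By Parseval's identity, $\sum_{a\in\mathbb F_q}|\psi(a)|^2=q/L$.

For $\xi\ne0$, the polynomial $u\mapsto\langle\xi,v(u)\rangle$ is nonconstant and has degree at most $c$. It takes each value at most $c$ times. Hence every nontrivial Fourier coefficient of $\pi$ has absolute value at most
$$\frac1{q-1}\sum_{u\ne0}|\psi(\langle\xi,v(u)\rangle)|^2\le\frac{cq}{(q-1)L}=:\lambda=O(1/q).$$

*The mechanism.* Choose representatives $z_0,z_1,\dots$ of the cosets of the line spanned by $v(1)$. Define an injection $\varphi:\{0,\dots,g-1\}\to\mathbb F_q^c$ by
$$\varphi(aq+j)=z_a+j\,v(1),\qquad0\le j<q.$$
For $x\in V_i$ and $y\in V_{j+1}$, set
$$a_{xy}=q^c\,\pi\big(\varphi(i)-\varphi(j)\big).$$
Reject the groups $V_i$ with $q\mid i$ unconditionally. They contain $d\lceil g/q\rceil=O(n/q)$ agents. Apply the sampling mechanism to everyone else.

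Suppose that an agent of $V_j$ influences an agent of $V_i$. Then either $\pi(\varphi(i)-\varphi(j))>0$, or $j=i-1$ and $\varphi(i)-\varphi(j)=v(1)$. In both cases, $\varphi(i)-\varphi(j)\in S$. A cycle of influence of length at most $c$ would thus give a forbidden zero sum. By Claim 4, the mechanism is robustly $c$-GSP.

*Accuracy.* For $A,B\subseteq N$, define functions on $\mathbb F_q^c$ by $f_A(\varphi(i))=|A\cap V_i|$ and $f_B(\varphi(j))=|B\cap V_{j+1}|$, and by zero elsewhere. Then $\|f_A\|_2^2\le d|A|$ and $\|f_B\|_2^2\le d|B|$. We have
$$\sum_{x\in A,\,y\in B}a_{xy}=q^c\langle f_A,\pi*f_B\rangle.$$
The trivial character contributes $|A||B|$ to the right side. The other characters together contribute at most $q^c\lambda\|f_A\|_2\|f_B\|_2$ in absolute value.

For $|A|=m$, the left side of (4) is therefore at most
$$q^c\lambda d\sqrt{mn}=O\big(n^{3/2}\sqrt m/q\big).$$
This is less than $m^2$ for a suitable $m=O(nq^{-2/3})$. Lemma 15 and $q\ge g^{1/c}$ finish the proof. ∎

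Our last mechanism reads the reviews in an adaptive order.

**Proposition 18.** *Every network has a deterministic $n$-GSP mechanism with error at most $6\mu(G)+1$.*

*Proof.* Let $J$ be the set of agents in a maximum family of disjoint obstacles, so $|J|\le3\mu(G)$. Reject all of $J$ and read their reviews.

Put $N'=N\setminus J$, and let $U$ be the set of agents in $N'$ that review someone in $N'$. There is no obstacle inside $N'$. So each member of $U$ reviews exactly one agent of $N'$, and that agent is outside $U$. In particular, the scores of all members of $U$ are already known.

While $U$ is nonempty, repeat the following step. Call the score of an agent in $N'$ *known* if it has no reviewer in the current $U$. At most $|U|$ scores are unknown. For $x\in U$, let $\rho(x)$ count the agents of $N'$ with known scores that precede $x$. Let $x$ and $x'$ be the first and last members of $U$ in the order $\succ$.

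- If $\rho(x')\ge k$, reject $x'$.
- Otherwise, accept $x$.

Remove the classified agent from $U$ and read its reviews. When $U$ is empty, accept each unclassified agent exactly when it is among the first $k$ agents of $N'$.

Every agent is classified before its reviews are read. The first member of a coalition to be classified therefore gets the same decision whatever the coalition reports. So the mechanism is $n$-GSP.

An agent rejected in the loop is not among the first $k$ of $N'$. An agent $x$ accepted in the loop is preceded in $N'$ by at most
$$\rho(x)+|U|\le\rho(x')+1\le k$$
agents. Thus the output differs from the first $k$ agents of $N'$ in at most one agent, the one ranked $k+1$. Those agents in turn differ from the worthy set in at most $2|J|$ agents. ∎

## 5 Conclusions

We draw two conclusions for fixed $\alpha$.

1. With bounded out-degree, removing the review cycles of length at most $c$ is enough to resist coalitions of size $c=o(\log n)$ with a vanishing fraction of errors. The mechanism compares each agent with a sample of its own.
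2. No regular assignment allows a vanishing fraction of errors under robust group-strategyproofness with $c=\Omega(\log n)$, or under classical group-strategyproofness with $c=\Omega(n)$.

Our mechanisms also apply when all agents tied at the cutoff count as worthy, as in [7]. Replacing $p$ by $(1+p)/2$ preserves both incentive properties. Under that convention, the resulting error is at most $\frac12(n-k)+\frac12\operatorname{err}(p)$. So whenever our error is $o(n)$, the quality $\alpha$ that [7] obtains against single agents is obtained against coalitions as well.

Both of our definitions require every member of a coalition to gain, and neither allows side payments. Within this framework, two gaps remain.

First, for odd $c$, the optimal error on the best regular network lies between $\Omega(n^{1-2/(3c-1)})$ and $O(n^{1-2/(3c)})$.

Second, the lower bounds in Theorems 5–7 concern only the robust notion, and the two notions can differ greatly. Suppose that one agent reviews half of the others, each of whom reviews a separate agent in the remaining half. Then $\mathcal E_n\le7$ by Theorem 8, while $\mathcal R_2=\Omega(n^{2/3})$ by Proposition 11. We do not know whether classical $c$-GSP permits $o(n)$ errors on some regular network when $c=\Omega(\log n)$ and $c=o(n)$.
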